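# Decision-Focused Learning in Large Network Games: Strategic Substitutes and the Exponent of the Generalization Bound

Claude

*Autonomous unpublished manuscript*

**Abstract:** We ask whether the generalization bound of Al-Tawaha et al. (2023) for affine games can be made independent of the number of players. We study strongly monotone linear-quadratic network games with interval strategy sets, a known interaction matrix of condition number at most $\kappa$, and unknown intercepts. Parameters and data are norm-bounded, and the loss is the squared prediction error. For strategic complements, the rate $n^{-1/2}$ holds for any number of players. For strategic substitutes, a size-independent rate exists, but the condition number enters its exponent. Let $K=\sqrt\kappa$ for symmetric interactions and $K=\kappa$ in general. For $K\ge1024$, the minimax excess risk over games of all sizes and all data distributions lies between $K^{-C}n^{-C/K}$ and $Cn^{-c/K}$, with absolute constants $c,C>0$. Empirical minimizers of the decision-focused objective suffer this slow rate even on correctly specified data, where a known derivative-free update attains $3/\sqrt n$.

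**Keywords:** inverse games, decision-focused learning, variational inequalities, strategic substitutes, minimax lower bounds.

## 1. INTRODUCTION

Network games describe agents whose incentives depend on the actions of their neighbors. Two classes dominate applications. Under strategic complements, a neighbor's effort encourages one's own (Ballester et al., 2006). Under strategic substitutes, as in Cournot competition, it discourages it (Bramoullé et al., 2014). Variational inequalities (VIs) treat both classes in a common framework (Parise and Ozdaglar, 2019).

The inverse problem is to fit utilities to observed play and then predict new equilibria (Bertsimas et al., 2015; Bemporad and Tatarenko, 2026; Feik et al., 2026). Al-Tawaha et al. (2023) take a decision-focused approach, which minimizes the prediction error directly. For affine VIs, their Theorem 1 states a generalization error of order $\sqrt{\hat R/n}\,\log n+\log^2 n/n$. Its constant depends on a count of active sets, which is at least $4^d/2$ for $d$ players with bounded interval strategies. The covering bounds of Jin et al. (2023) also grow with the number of constraints. Norm-bounded linear predictors, in contrast, generalize at a rate that does not depend on the dimension.

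The closest results on removing the dimension concern neural networks. Daniely and Granot (2024) obtain logarithmic dependence on the width for one hidden layer. Magen and Shamir (2023) show that no size-independent bound holds around a nonzero reference matrix when the outer map is an arbitrary Lipschitz function. We borrow their idea of storing labels in the parameter and an address in the input. Their outer map is chosen freely, whereas ours must be the equilibrium map of a game with prescribed signs and conditioning. To our knowledge, no earlier work determines a size-independent rate for these games.

For the model of Section 2 (known interactions, unknown intercepts, squared loss), the contributions are as follows:

- We prove bounds independent of the number of players: $C\kappa^2n^{-1/2}$ for complements and $Cn^{-c/K}$ for substitutes.
- For $K\ge1024$, we show that no learner improves the exponent for substitutes by more than an absolute factor, even on networks of bounded degree. The distribution-free sample complexity is therefore $(1/\epsilon)^{\Theta(K)}$ for $\epsilon\le K^{-C}$.
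- If the rate $n^{-1/2}$ is to be kept, we show that the active-set count can be replaced by $Cd$, but not by anything below $d^{1-C/K}$.
- We show that decision-focused empirical risk minimization can be this slow even when the model is correct.

**Notation.** We write $\|\cdot\|$ for the Euclidean and spectral norms, $|\cdot|$ for the entrywise absolute value, and $\mathcal P_Y$ for the projection onto $Y$. The positive absolute constants $c,C$ may change between occurrences. The variables $\varepsilon_i$ are independent uniform signs.

## 2. PROBLEM FORMULATION

There are $d$ players. Player $j$ selects $y_j\in Y_j$ to maximize

$$(u_j+\omega_j)y_j-\tfrac12A_{jj}y_j^2-\sum_{k\ne j}A_{jk}y_jy_k .$$

The context $u$ is observed, the parameter $\omega$ is learned, and $A$ and $Y=\prod_jY_j$ are known. In a Cournot market, $u$ is a demand shock, $-\omega$ collects marginal costs, and actions are measured from a baseline.

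**Assumption 1.**

(a) Each $Y_j$ is a closed interval containing $0$.

(b) $\langle x,Ax\rangle\ge\|x\|^2$ for all $x$, and $\|A\|\le\kappa$.

(c) Parameters, contexts and observed actions lie in the unit ball $\Omega\subset\mathbb R^d$.

The equilibrium is $S(u+\omega)$, where $S(z)$ is the unique $y\in Y$ with $\langle Ay-z,y'-y\rangle\ge0$ for all $y'\in Y$. We call $z$ the *forcing*. Adding two such inequalities gives

$$\langle S(z)-S(z'),z-z'\rangle\ge\|S(z)-S(z')\|^2. \tag{1}$$

Hence $S$ is 1-Lipschitz. Since $S(0)=0$, we have $\|S(u+\omega)\|\le2$. Intersecting each $Y_j$ with $[-2,2]$ therefore changes no prediction, so all our examples can be taken with bounded strategy sets.

The game has *complements* if $A_{jk}\le0$ for all $j\ne k$, and *substitutes* if $A_{jk}\ge0$ for all $j,k$. Every statement involving $K$ holds for two classes of games: those with symmetric $A$, where $K=\sqrt\kappa$, and those with general $A$, where $K=\kappa$.

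Given $n$ independent copies $(u_i,y_i)$ of a random pair $(u,y)$, let

$$R(\omega)=\mathbb E\|S(u+\omega)-y\|^2,\qquad \Delta_n=\mathbb E\sup_{\omega\in\Omega}\big(R(\omega)-\hat R(\omega)\big),$$

where $\hat R$ is the empirical risk. The excess risk of an arbitrary predictor $h$ is

$$\mathcal E(h)=\mathbb E\|h(u)-y\|^2-\min_\Omega R .$$

We write $\mathcal E(\omega)$ when $h=S(\cdot+\omega)$. A *decision-focused estimator* is any measurable minimizer $\hat\omega$ of $\hat R$ over $\Omega$. It satisfies $\mathbb E\,\mathcal E(\hat\omega)\le\Delta_n$.

## 3. METHODOLOGY

To obtain upper bounds, we approximate $S(z)$ by $T$ steps of a recursion

$$x_{t+1}=\mathcal P_Y(W_tx_t+V_tx_{t-1}+\eta z),\qquad x_0=x_{-1}=0. \tag{2}$$

Let $\rho$ be an upper bound on $\||W_t|\|+\||V_t|\|$ for all $t$, and put

$$\Lambda=\sum_{t=0}^{T-1}\rho^t,\qquad M=\eta\Lambda .$$

The first lemma collects standard solvers in this form.

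**Lemma 1.** *Under Assumption 1, there are recursions (2) with the following properties, uniformly over $\|z\|\le2$.*

(a) *For complements, $x_T\to S(z)$, with $\Lambda\le2\kappa^2$ and $M\le2$.*

(b) *For substitutes, $\rho\le6$, $\eta\le1$, and $\|x_T-S(z)\|\le3e^{-T/(11K)}$ for even $T$.*

(c) *For substitutes with $\delta=2-\kappa>0$, $x_T\to S(z)$, with $\Lambda\le72/\delta^2$ and $M\le2/\delta$.*

The next lemma bounds the complexity of the loss class with no dependence on $d$, not even a logarithmic one.

**Lemma 2.** *Under Assumption 1, for every recursion (2) and every data set,*

$$\mathbb E\sup_{\omega\in\Omega}\sum_{i=1}^n\varepsilon_i\|x_T(u_i+\omega)-y_i\|^2\le51\,\Lambda M(M+1)\sqrt n .$$

Products of absolute weights also appear in path-norm bounds (Neyshabur et al., 2015). To avoid a union bound over players, we replace the constraint on $\omega$ by a quadratic penalty and divide that penalty among the paths. The penalty plays the role of the offset in Liang et al. (2015).

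For substitutes, each step reduces the approximation error by a factor $e^{-c/K}$ and multiplies the complexity bound by a constant. The next section shows that this tradeoff belongs to the games themselves.

## 4. PROPERTIES OF THE SOLUTION FUNCTION

**Definition 1.** A game *stores $N$ bits with margin $\gamma\in(0,1]$* if there are $u_1,\dots,u_N\in\Omega$, parameters $\omega_\sigma\in\Omega$ for $\sigma\in\{\pm1\}^N$, and a unit vector $v$ supported on players with $Y_j=\mathbb R$, such that

$$\langle v,S(\alpha u_i+\alpha\omega_\sigma)\rangle=\alpha\gamma\sigma_i\quad\text{for all }i,\ \sigma\text{ and }\alpha\in[0,1].$$

We construct such games from feedforward networks.

**Definition 2.** A *folding network* of width $w$ and depth $T$ consists of orthogonal $w\times w$ matrices $O_0,\dots,O_{T-1}$. On input $p$ and biases $a=(a_0,\dots,a_T)$, it computes

$$x_0=p+a_0,\qquad x_{l+1}=O_l|x_l|+a_{l+1}.$$

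It is *sparse* if each $O_l$ is the identity or pairs up the coordinates and applies $(r,s)\mapsto(r+s,r-s)/\sqrt2$ to each pair. It *reads $N$ bits with margin $\gamma_0$* if there are a unit vector $v$, unit inputs $p_\sigma$, and biases $a^{(i)}$ with all $\|a_l^{(i)}\|\le4$, such that $\langle v,x_T\rangle=\gamma_0\sigma_i$ on $(p_\sigma,a^{(i)})$.

**Lemma 3.**

(a) *Let $m,H\ge2$ be powers of two and $Q=mH$. A sparse folding network of width $Q^{m+2}$ and depth $2(m+2)\log_2Q$ reads $H^m$ bits with margin $1/Q$.*

(b) *For every $N$, a folding network of depth 4 reads $N$ bits with margin $1/2$.*

The networks perform the classical local decoding of Reed–Muller and Hadamard codes (see Yekhanin, 2012). Briët et al. (2017) previously connected local decoding with the failure of uniform convergence.

**Lemma 4.** *Let $\mu>0$, and define $q\in(0,1)$ by $q+1/q=2(1+\mu)$. For every folding network there are a matrix $B$ with $\|B\|^2\le3$, a product $Y$ of copies of $\mathbb R_+$ and $\mathbb R$, a number $q_T\ge q^T$, and linear maps $z',z''$ such that:*

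(a) *$\|z'(p)\|\le\|p\|/q$ and $\|z''(a)\|\le2\|a\|/q$.*

(b) *For the VI on $Y$ with matrix $\mu I+B^\top B$ and forcing $z'(p)+z''(a)$, the unconstrained coordinates of the solution equal $q_Tx_T$.*

(c) *If the network is sparse, then $B$ has at most $C$ nonzero entries in each row and column, and $\||B|\|\le1+\sqrt3$.*

The link between absolute values and complementarity is classical (Mangasarian and Meyer, 2006), and the decay $q^l$ is that of the quadratic chain in Nesterov (2004). Here the feedback from later layers is balanced exactly, so a symmetric game reproduces a feedforward computation. A variant of the double cover of Gremban (1996) then removes the negative interactions.

**Proposition 1.**

(a) *Let $K\ge1024$, let $m$ be the power of two in $(K/2,K]$, let $H\ge m$ be a power of two, and put $Q=mH$. A game of substitutes satisfying Assumption 1 stores $H^m$ bits with margin $Q^{-120}$. It has at most $Q^{m+5}$ players, each with at most $C$ neighbors.*

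(b) *For every $\kappa>1$ there is $\gamma_\kappa>0$ such that, for every $N$, a symmetric game with unrestricted signs satisfying Assumption 1 stores $N$ bits with margin $\gamma_\kappa$.*

## 5. BOUNDS ON GENERALIZATION ERROR

### 5.1 Upper bounds

**Theorem 1.** *Let Assumption 1 hold. For every number of players, every distribution and every $n\ge1$:*

(a) *For complements, $\Delta_n\le C\kappa^2n^{-1/2}$.*

(b) *For substitutes, $\Delta_n\le Cn^{-c/K}$.*

(c) *For substitutes with $\kappa<2$, $\Delta_n\le C(2-\kappa)^{-4}n^{-1/2}$.*

### 5.2 Lower bounds

A learner below knows the game, may be randomized, and may output any predictor.

**Theorem 2.** *Let $n\ge1$. The following games and distributions satisfy Assumption 1.*

(a) *For every $K\ge1024$, there is a game of substitutes with at most $C$ neighbors per player on which every learner has, for some distribution,*

$$\mathbb E\,\mathcal E\ge K^{-C}n^{-C/K}.$$

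(b) *For every $\kappa>1$, there is a symmetric game with unrestricted signs on which every learner has, for some distribution, $\mathbb E\,\mathcal E\ge\gamma_\kappa^2/8$.*

Part (b) shows that Theorem 1 fails without a condition on the signs. Both parts persist for any richer model containing ours, because enlarging the comparison class only increases the excess risk.

**Corollary 1.** *Fix $K\ge1024$ and consider games of substitutes satisfying Assumption 1.*

(a) *For $\epsilon\le K^{-C}$, the least sample size that guarantees expected excess risk $\epsilon$ for all such games and all distributions is $(1/\epsilon)^{\Theta(K)}$. The decision-focused estimator attains this order of exponent.*

(b) *Suppose that $\Delta_n\le\sqrt{\Gamma(d)/n}\,\log^b(en)$ for all such games with $d$ players, all distributions and all $n$, where $b\ge0$ is fixed. Then $\Gamma(d)\ge d^{1-C/K}$ for infinitely many $d$. The choice $\Gamma(d)=Cd$, $b=0$ is valid.*

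## 6. ERROR BOUNDS FOR CORRECTLY SPECIFIED GAMES

Call a distribution *correctly specified* if $\mathbb E[y\mid u]=S(u+\omega^*)$ for some $\omega^*\in\Omega$. Theorem 2 does not impose this condition. When it holds, one can use the update

$$\omega_1=0,\qquad \omega_{t+1}=\mathcal P_\Omega\Big(\omega_t-\frac{S(u_t+\omega_t)-y_t}{3\sqrt n}\Big), \tag{3}$$

which never differentiates the equilibrium. This update and its analysis follow Kakade et al. (2011) and Juditsky and Nemirovski (2019). The new part of the next theorem is (b).

**Theorem 3.** *Let Assumption 1 hold.*

(a) *For every game and every correctly specified distribution, a uniformly chosen iterate among $\omega_1,\dots,\omega_n$ has $\mathbb E\,\mathcal E\le3/\sqrt n$.*

(b) *For $K\ge1024$ and every $n$, the game of Theorem 2(a) has a correctly specified distribution on which every decision-focused estimator satisfies $\mathbb E\,\mathcal E(\hat\omega)\ge K^{-C}n^{-C/K}$.*

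Thus, for large $K$, directly minimizing the prediction error can be polynomially worse than (3), as measured by that same error. Part (b) concerns global empirical minimizers. It makes no claim about other stationary points.

## 7. CONCLUSION AND FUTURE DIRECTIONS

For the network games considered here, the signs of the interactions decide which distribution-free guarantees can be independent of the number of players:

- Complements retain the rate $n^{-1/2}$.
- Substitutes retain it for $\kappa<2$, but their optimal exponent is $\Theta(1/K)$ for large $K$.
- Unrestricted signs admit no vanishing rate for any $\kappa>1$.

Our absolute constants are large and have not been optimized. We do not determine the exact exponent, or the smallest $\kappa$ at which substitutes lose the rate $n^{-1/2}$. Extending the upper bounds to a learned interaction matrix is also open.

## Appendix A. PROOFS OF SECTION 3

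### A.1 Proof of Lemma 1

Write $y^*=S(z)$ and $F(y)=Ay-z$.

(a) Take $\eta=\kappa^{-2}$, $W_t=I-\eta A$ and $V_t=0$. Then $W_t$ is entrywise nonnegative, and

$$\|W_t\|^2\le1-2\eta+\eta^2\kappa^2=1-\kappa^{-2}.$$

The recursion is a contraction with fixed point $y^*$, and $\Lambda\le2\kappa^2$.

(b) Here $|A|=A$. If $A$ is symmetric, use accelerated projected gradient descent on $f(y)=\frac12\langle y,Ay\rangle-\langle z,y\rangle$. With $\beta=(\sqrt\kappa-1)/(\sqrt\kappa+1)$, it has

$$\eta=1/\kappa,\qquad W_t=(1+\beta)(I-\eta A),\qquad V_t=-\beta(I-\eta A),$$

so $\rho\le6$. By Beck (2017, Theorem 10.42),

$$f(x_T)-f(y^*)\le(1-\kappa^{-1/2})^T\big(f(0)-f(y^*)+\tfrac12\|y^*\|^2\big).$$

The last factor is at most $\langle z,y^*\rangle\le4$. The left side is at least $\frac12\|x_T-y^*\|^2$, which gives the claim.

For general $A$, use the extragradient method with $\eta=1/(2\kappa)$:

$$\bar y=\mathcal P_Y(y-\eta F(y)),\qquad y^+=\mathcal P_Y(y-\eta F(\bar y)).$$

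One iteration is two steps of (2), with $\rho\le3/2$. Its standard one-step estimate (Facchinei and Pang, 2003, Section 12.1.2) is

$$\|y^+-y^*\|^2\le\|y-y^*\|^2-(1-\eta^2\kappa^2)\|y-\bar y\|^2-2\eta\langle F(\bar y),\bar y-y^*\rangle .$$

The inner product is at least $\|\bar y-y^*\|^2$. Hence the right side is at most $(1-\frac3{8\kappa})\|y-y^*\|^2$, and $\|x_T-y^*\|\le2e^{-3T/(32\kappa)}$ for even $T$.

(c) Take $\eta=\delta/36$, $W_t=I-\eta A$ and $V_t=0$. Then $|W_t|=I-\eta A'$, where $A'=2\operatorname{diag}(A)-A$. We have $\langle x,A'x\rangle\ge\delta\|x\|^2$ and $\|A'\|\le6$. Thus $\|W_t\|^2\le\||W_t|\|^2\le1-\delta^2/36$, and we conclude as in (a). □

### A.2 Proof of Lemma 2

We use the following contraction principle (Meir and Zhang, 2003, Lemma 5). If $|f_i(\omega)-f_i(\omega')|\le|g_i(\omega)-g_i(\omega')|$ for all $i,\omega,\omega'$, then for any function $h$,

$$\mathbb E\sup_\omega\Big[\sum_i\varepsilon_if_i(\omega)-h(\omega)\Big]\le\mathbb E\sup_\omega\Big[\sum_i\varepsilon_ig_i(\omega)-h(\omega)\Big]. \tag{A.1}$$

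The case $T=0$ is trivial, so let $T\ge1$. Define nonnegative matrices by

$$\Pi_0=\Pi_{-1}=0,\qquad \Pi_{t+1}=|W_t|\Pi_t+|V_t|\Pi_{t-1}+\eta I .$$

Induction gives $\|\Pi_t\|\le M$ for $t\le T$. Since $\mathcal P_Y$ acts coordinatewise, it also gives $|x_t(z)-x_t(z')|\le\Pi_t|z-z'|$. Put

$$D^t_i(\omega)=x_t(u_i+\omega)-x_t(\omega),\qquad G^t_i=\Pi_t|u_i| .$$

Then $|D_i^t|\le G_i^t$ and $\|G_i^t\|\le M$. Moreover, $\|x_T(\omega)\|\le M$ because $x_T(0)=0$. The loss on observation $i$ equals

$$\|x_T(\omega)\|^2+2\langle x_T(\omega),D^T_i-y_i\rangle+\|D_i^T-y_i\|^2. \tag{A.2}$$

*Step 1: a penalized bound for one player.* We claim that, for all $b\in\mathbb R^n$, all $\lambda_1,\dots,\lambda_d>0$ and all contexts,

$$\mathbb E\sup_\omega\Big[\sum_i\varepsilon_ib_ix_{t,j}(u_i+\omega)-\|b\|\sum_k(\Pi_t)_{jk}\lambda_k\omega_k^2\Big]\le\|b\|\sum_k\frac{(\Pi_t)_{jk}}{4\lambda_k}. \tag{A.3}$$

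This is trivial for $t\le0$. To pass to $t+1$, remove the projection in (2) using (A.1). Split the penalty according to the recursion for $\Pi_{t+1}$, and bound the supremum of the sum by the sum of the suprema.

The induction hypothesis handles each term coming from $W_t$ or $V_t$. Negative coefficients cause no change, since $\varepsilon$ and $-\varepsilon$ have the same law. The term containing $u_{ij}$ does not depend on $\omega$ and has mean zero. What remains is

$$\eta\,\mathbb E\sup_{\omega_j}\Big[\omega_j\sum_i\varepsilon_ib_i-\|b\|\lambda_j\omega_j^2\Big]\le\frac{\eta\|b\|}{4\lambda_j}.$$

This proves (A.3).

*Step 2: the last term of (A.2).* On the range of $D^T_{ij}$, the function $s\mapsto(s-y_{ij})^2$ has Lipschitz constant $b_{ij}=2(G^T_{ij}+|y_{ij}|)$. Define

$$\pi_k=\sum_j\|b_{\cdot j}\|(\Pi_T)_{jk},\qquad\text{so that}\qquad \|\pi\|\le2M(M+1)\sqrt n .$$

Choose $\lambda_k=\|\pi\|/(2\pi_k)$, with any positive value when $\pi_k=0$. Let $h_j$ be the penalty in (A.3) for $t=T$ and $b=b_{\cdot j}$. Then $2\sum_jh_j\le\|\pi\|$ on $\Omega$. By (A.1),

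$$\mathbb E\sup_\omega\sum_i\varepsilon_i\|D_i^T-y_i\|^2\le\|\pi\|+\sum_j\mathbb E\sup_\omega\Big[\sum_i\varepsilon_ib_{ij}D^T_{ij}-2h_j\Big].$$

Apply (A.3) twice, once with the given contexts and once with zero contexts. The right side is at most

$$\|\pi\|+2\sum_k\frac{\pi_k}{4\lambda_k}=2\|\pi\|\le4M(M+1)\sqrt n. \tag{A.4}$$

*Step 3: the cross term.* For a family of vectors $f(\omega)\in\mathbb R^n$, write $\mathfrak R(f)=\mathbb E\sup_\omega\sum_i\varepsilon_if_i(\omega)$. Define

$$r^t_j=\mathfrak R(D^t_{\cdot j}),\qquad \nu^t_j=\|G^t_{\cdot j}\| .$$

Then $r^t_j\ge0$ and $\|\nu^t\|\le M\sqrt n$.

Fix $j$ and $t<T$, and abbreviate $g_i=G^{t+1}_{ij}$. Let $\tau(\omega)$ be coordinate $j$ of the vector projected in (2) when $z=\omega$. Put

$$s_i=(W_tD^t_i+V_tD^{t-1}_i+\eta u_i)_j,\qquad\text{so that}\quad |s_i|\le g_i .$$

Then $D^{t+1}_{ij}=\int_0^{s_i}\mathbf 1\{x\in Y_j-\tau\}\,dx$. This integral is unchanged if the endpoints of $Y_j-\tau$ are clipped to $[-g_i,g_i]$. Denoting the clipped endpoints by $e_i\le e_i'$, we obtain

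$$D^{t+1}_{ij}=\psi_i(s_i)-\psi_i(0),\qquad \psi_i(s)=e_i'-\big(e_i'-e_i-(s-e_i)_+\big)_+ . \tag{A.5}$$

Order the observations so that $g_1\le\dots\le g_n$. Each of the vectors $e,e'$ has the form $\pm(\vartheta_ig_i)_i$ with $1\ge\vartheta_1\ge\dots\ge\vartheta_n\ge0$. Summation by parts and Doob's inequality give

$$\max\{\mathfrak R(e),\mathfrak R(e')\}\le\mathbb E\max_k\Big|\sum_{i\le k}\varepsilon_ig_i\Big|\le2\nu_j^{t+1}.$$

There are eight occurrences of an endpoint in $\psi_i(s_i)-\psi_i(0)$. Subadditivity and (A.1), applied to the positive parts in (A.5), therefore yield

$$r^{t+1}\le|W_t|r^t+|V_t|r^{t-1}+16\nu^{t+1}.$$

It follows that $\|r^T\|\le16\Lambda M\sqrt n$.

Let $Z_j(\varepsilon)=\sup_\omega\sum_i\varepsilon_iD^T_{ij}$. Changing $\varepsilon_i$ changes $Z_j$ by at most $2G^T_{ij}$, so the Efron–Stein inequality gives $\operatorname{Var}Z_j\le(\nu_j^T)^2$. Also,

$$\sup_\omega\Big|\sum_i\varepsilon_iD^T_{ij}\Big|=\max\{Z_j(\varepsilon),Z_j(-\varepsilon)\}.$$

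Consequently,

$$\mathbb E\sup_\omega\Big\|\sum_i\varepsilon_iD_i^T\Big\|\le\big(2\|r^T\|^2+2\|\nu^T\|^2\big)^{1/2}\le23\Lambda M\sqrt n. \tag{A.6}$$

Finally, $\mathbb E|\sum_i\varepsilon_i|$ and $\mathbb E\|\sum_i\varepsilon_iy_i\|$ are at most $\sqrt n$. Combining (A.2), (A.4) and (A.6) gives the bound

$$\big[M^2+2M(23\Lambda M+1)+4M(M+1)\big]\sqrt n\le51\Lambda M(M+1)\sqrt n.\qquad\square$$

## Appendix B. PROOFS OF SECTION 4

### B.1 Proof of Lemma 3

We use inputs with entries $\pm1$ and layers

$$p_{l+1}=O_l(|p_l+b_l|-b_l'),$$

where all entries of $b_l,b_l'$ have magnitude at most 2. Set $b_T=0$ and $x_l=p_l+b_l$. This is a folding network with $a_0=b_0$ and $a_{l+1}=b_{l+1}-O_lb_l'$. Dividing inputs and biases by $\sqrt w$ gives the normalization of Definition 2.

For $|s|\le2$ we have $|s\pm2|-2=\pm s$. The biases can therefore preserve or reverse the sign of each coordinate. Let $\mathsf H(r,s)=(r+s,r-s)/\sqrt2$. Two layers suffice for either of the following operations on a pair of coordinates.

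- *Optional swap.* Apply $\mathsf H$, optionally reverse the second sign, and apply $\mathsf H$ again. For entries $\pm1$, this swaps or preserves the pair. Only the biases depend on the choice.
- *Product.* Given $(\alpha r,\alpha s)$ with $r,s\in\{\pm1\}$ and $0<\alpha\le1$, apply $\mathsf H$, take absolute values, and subtract $\alpha/\sqrt2$. The result is $\frac\alpha{\sqrt2}(rs,-rs)$.

(a) Fix $I\subset\mathbb F_Q$ with $H$ elements, and index the bits by $i\in I^m$. Given $\sigma$, interpolate the values $(1-\sigma_i)/2\in\{0,1\}$ by a polynomial of total degree at most $m(H-1)\le Q-1$. Homogenizing it gives a form $g$ of degree $Q-1$ in $m+1$ variables that takes these values at the points $\bar\imath=(1,i)$.

For $\mathsf x\in\mathbb F_Q^{m+1}$, the coefficient of $t^{Q-1}$ in $g(\mathsf x+t\bar\imath)$ is $g(\bar\imath)$. In characteristic two, $\sum_{t\in\mathbb F_Q}t^k$ is $0$ for $0\le k<Q-1$ and $1$ for $k=Q-1$. Hence

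$$\sum_{t\in\mathbb F_Q}g(\mathsf x+t\bar\imath)=g(\bar\imath).$$

Choose an $\mathbb F_2$-linear map $\varphi:\mathbb F_Q\to\mathbb F_2$ with $\varphi(1)=1$, and let $f=(-1)^{\varphi\circ g}$. Then

$$\prod_{t\in\mathbb F_Q}f(\mathsf x+t\bar\imath)=\sigma_i\quad\text{for every }\mathsf x. \tag{B.1}$$

Index the $w=Q^{m+2}$ coordinates by $(t,\mathsf x)$, written in binary through a basis of $\mathbb F_Q$ over $\mathbb F_2$. The input is $p_\sigma(t,\mathsf x)=f(\mathsf x)$.

For each binary digit of $\mathsf x$, pair the coordinates that differ only in that digit. Swap a pair exactly when the corresponding digit of $t\bar\imath$ is 1. After $2(m+1)\log_2Q$ layers, coordinate $(t,\mathsf x)$ holds $f(\mathsf x+t\bar\imath)$.

Next apply the product operation along each binary digit of $t$, using $2\log_2Q$ further layers. By (B.1), every coordinate $(0,\mathsf x)$ now holds $\sigma_i/\sqrt Q$. Let $v$ be the uniform unit vector on these coordinates. After division by $\sqrt w$, the margin is $1/Q$.

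(b) Write $\sigma_i=(-1)^{s_i}$ with $s\in\mathbb F_2^N$. Index the coordinates by $(t,\mathsf x,\mathsf x')\in\mathbb F_2\times\mathbb F_2^N\times\mathbb F_2^N$, and take the input $(-1)^{\langle\mathsf x,\mathsf x'+s\rangle}$.

The first layer applies the orthogonal Walsh–Hadamard transform in $(\mathsf x,\mathsf x')$. Its value at frequency $(\mathsf k,\mathsf k')$ is $(-1)^{\langle\mathsf k',\mathsf k+s\rangle}$, again a sign. The second layer multiplies by $(-1)^{t\mathsf k_i}$ and transforms back. This flips digit $i$ of $\mathsf x$ in the copy $t=1$.

The third layer first multiplies by $(-1)^{t\mathsf x_i'}$, after which the two copies differ by the factor $\sigma_i$. It then begins the product operation along $t$, and the fourth layer completes it. Every coordinate with $t=0$ holds $\sigma_i/\sqrt2$, so the normalized margin is $1/2$. □

### B.2 Proof of Lemma 4

Put $\theta=1/(1+\mu)\in(q,1)$ and $\beta=(1/q-q)/2$. Then

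$$1+\mu-q=\beta,\qquad 1+\mu-1/q=-\beta. \tag{B.2}$$

The variables are $r_l,s_l\in\mathbb R_+^w$ for $0\le l<T$, together with $\xi_T\in\mathbb R^w$. For $l<T$, introduce the orthonormal coordinates

$$\xi_l=(r_l-s_l)/\sqrt2,\qquad \chi_l=(r_l+s_l)/\sqrt2 .$$

Define

$$By=\big(\xi_0,\ \xi_1-O_0\chi_0,\ \dots,\ \xi_T-O_{T-1}\chi_{T-1},\ \sqrt{\theta-q}\,\chi_{T-1}\big).$$

Then $\|By\|^2\le3\|y\|^2$. For a sparse network, $B$ has boundedly many nonzero entries in each row and column. In the original coordinates, the absolute value of its $\xi$-part has norm at most 1. Since $\||O_l|\|\le\sqrt2$, the absolute value of its $\chi$-part has norm at most $\sqrt3$. This proves (c).

Let $q_l=q^l$ for $l<T$, and let $q_T=\theta q^{T-1}$. Consider the point $y$ with

$$\xi_l=q_lx_l\quad(l\le T),\qquad \chi_l=q_l|x_l|\quad(l<T).$$

It is feasible, and $r_l,s_l$ have disjoint supports. Using (B.2), $O_l^\top O_l=I$ and the network recursion, we compute the blocks of $(\mu I+B^\top B)y$:

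$$\begin{aligned}
\xi_0:&\quad-\beta\xi_0+q^{-1}(p+a_0),\\
\xi_l\ (0<l<T):&\quad-\beta\xi_l+q^{l-1}a_l,\\
\xi_T:&\quad q^{T-1}a_T,\\
\chi_l\ (0\le l<T):&\quad\beta\chi_l-q_{l+1}O_l^\top a_{l+1}.
\end{aligned}$$

Let $z'(p)$ and $z''(a)$ collect the displayed terms in $p$ and $a$, respectively. They satisfy (a).

After subtracting this forcing, the VI map equals $\beta s_l$ in block $r_l$, equals $\beta r_l$ in block $s_l$, and vanishes in block $\xi_T$. It is nonnegative on the constrained coordinates and complementary to $y$. Thus $y$ is the unique solution, which proves (b). □

### B.3 Proof of Proposition 1

(a) Apply Lemma 4 to the network of Lemma 3(a), with $\mu=(27/K)^2$. For the symmetric class, let $A_0=\mu I+B^\top B$ and $\mu_0=\mu$. For the general class, add unconstrained players and let

$$A_0=\begin{pmatrix}\sqrt\mu I&B^\top\\-B&\sqrt\mu I\end{pmatrix},\qquad\mu_0=\sqrt\mu .$$

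If $y$ solves the symmetric problem with forcing $z$, then $(y,By/\sqrt\mu)$ solves this one with forcing $(z/\sqrt\mu,0)$. In both cases, $A_0$ is $\mu_0$-strongly monotone, has bounded degree, and satisfies $\||A_0|\|\le9$. Denote its strategy set by $Y_0$.

Split $A_0=A_0^+-A_0^-$ into its entrywise positive and negative parts, and set

$$A_1=\begin{pmatrix}A_0^++9I&A_0^-+9I\\A_0^-+9I&A_0^++9I\end{pmatrix}.$$

This matrix is nonnegative and has bounded degree. It is symmetric when $A_0$ is. It acts as $A_0$ on vectors $(y,-y)$, and as $|A_0|+18I$ on the orthogonal subspace of vectors $(y,y)$. It is therefore $\mu_0$-strongly monotone with norm at most 27.

If $y$ solves the problem for $A_0$ with forcing $z$, then $(y,-y)$ solves the problem for $A_1$ on $Y_0\times(-Y_0)$ with forcing $(z,-z)$.

Take $A=A_1/\mu_0$ and divide the forcing by $\mu_0$. Assumption 1(b) holds, since $27/\mu_0$ is at most $K^2$ in the symmetric case and equals $K$ in the general case. In both cases, the forcing of Lemma 4 has been divided by $\mu$ in total.

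Let $\omega_\sigma$ and $u_i$ be the parts of the final forcing that come from $p_\sigma$ and $a^{(i)}$. Since $\cosh(\ln q)=1+\mu$, we have $\ln(1/q)\le\sqrt{2\mu}\le39/K$. With $T=2(m+2)\log_2Q$, this gives

$$q\ge\tfrac12,\qquad q^T\ge Q^{-113}.$$

Using $K\le Q$ and $T+1\le Q^2$, the norms of $u_i$ and $\omega_\sigma$ are at most

$$\frac{8\sqrt2\,\sqrt{T+1}}{q\mu}\le Q^3 .$$

Place the vector $v$ on the first copy of $\xi_T$. Then $\langle v,S(u_i+\omega_\sigma)\rangle=(q_T/Q)\sigma_i$, where $q_T/Q\ge Q^{-114}$.

The strategy set is a cone, so $S$ is positively homogeneous. Multiply all $u_i,\omega_\sigma$ by the factor that makes the margin exactly $Q^{-120}$. This factor is at most $Q^{-6}$, so the vectors now lie in $\Omega$. The number of players is at most $2w(3T+3)\le Q^{m+5}$.

(b) Apply Lemma 4 to the network of Lemma 3(b), with $\mu=3/(\kappa-1)$, and take $A=I+B^\top B/\mu$. Its spectrum lies in $[1,\kappa]$. Because $T=4$, the margin and the bounds on the forcing depend only on $\kappa$. Rescale as in (a). □

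## Appendix C. PROOFS OF SECTION 5

### C.1 Proof of Theorem 1

Suppose $\|x_T(z)-S(z)\|\le\zeta\le3$ whenever $\|z\|\le2$. Then the corresponding losses differ by at most $9\zeta$. Symmetrization and Lemma 2 give

$$\Delta_n\le18\zeta+\frac{102\,\Lambda M(M+1)}{\sqrt n}.$$

For (a) and (c), use the corresponding parts of Lemma 1 and let $T\to\infty$.

For (b), we have $\Lambda M(M+1)\le2\cdot216^T$. Let $T\ge0$ be the largest even integer with $216^T\le n^{1/4}$. Then $T\ge\ln n/(4\ln216)-2$, and

$$\Delta_n\le54e^{-T/(11K)}+204n^{-1/4}\le Cn^{-c/K}.\qquad\square$$

### C.2 Proof of Theorem 2

Suppose a game stores $N\ge8n/\gamma^2$ bits with margin $\gamma$, and put $\alpha=\gamma/4$. For each $\sigma$, define a distribution by drawing $i$ uniformly from $\{1,\dots,N\}$ and returning $(\alpha u_i,\sigma_iv)$. The observed action is feasible and has norm one.

The predictions of the parameter $\alpha\omega_\sigma$ have norm at most $2\alpha$. Hence

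$$\min_\Omega R\le1-2\alpha\gamma+4\alpha^2=1-\gamma^2/4 .$$

Now draw $\sigma$ uniformly. With probability at least $1-n/N$, the test index does not occur in the sample. Its sign is then independent of the learner's prediction, so the conditional expected loss is at least 1. Averaged over $\sigma$, and therefore for some $\sigma$,

$$\mathbb E\,\mathcal E\ge\gamma^2/4-n/N\ge\gamma^2/8. \tag{C.1}$$

Part (b) follows from Proposition 1(b).

For (a), use Proposition 1(a) with $H$ the least power of two satisfying $H\ge m(8n)^{2/m}$. Since $Q\le H^2$, we have $\gamma^{-2}\le H^{480}$. Since $m\ge1024$,

$$N=H^m\ge H^{480}H^{m/2}\ge8n/\gamma^2 .$$

Finally, $Q\le3K^2n^{4/K}$, so

$$\gamma\ge(3K^2)^{-120}n^{-480/K}. \tag{C.2}$$

Substituting this into (C.1) proves the claim. □

### C.3 Proof of Corollary 1

(a) Theorem 1(b) shows that $\lceil(C/\epsilon)^{K/c}\rceil$ observations suffice. With $C$ the constant of Theorem 2(a), at least $(K^{-C}/\epsilon)^{K/C}$ are necessary. This is at least $\epsilon^{-K/(2C)}$ when $\epsilon\le K^{-2C}$.

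(b) Fix $K$ and let $H\to\infty$ in Proposition 1(a). Add isolated players so that $d=Q^{m+5}=H^{m+5+o(1)}$, and take $n=\lfloor H^{m-480}/8\rfloor$.

Applied to the decision-focused estimator, (C.1) gives $\Delta_n\ge H^{-480}/8$ for some distribution. The assumed bound then forces

$$\Gamma(d)\ge H^{m-1440-o(1)}\ge d^{1-C/K}$$

for all large $H$.

Conversely, the loss is 6-Lipschitz in $\omega$, and $\Omega$ has a $\zeta$-net of size at most $(3/\zeta)^d$ for $\zeta\le1$. Dudley's entropy integral gives $\Delta_n\le C\sqrt{d/n}$. □

## Appendix D. PROOFS OF SECTION 6

### D.1 Proof of Theorem 3

For correctly specified data, $\mathcal E(\omega)=\mathbb E_u\|S(u+\omega)-S(u+\omega^*)\|^2$.

(a) The residual in (3) has norm at most 3. Nonexpansiveness of the projection and (1) give

$$\mathbb E\|\omega_{t+1}-\omega^*\|^2\le\mathbb E\|\omega_t-\omega^*\|^2-\frac2{3\sqrt n}\mathbb E\,\mathcal E(\omega_t)+\frac1n .$$

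Summing over $t\le n$ yields $\frac1n\sum_t\mathbb E\,\mathcal E(\omega_t)\le3/\sqrt n$.

(b) The game stores $N\ge n$ bits with a margin $\gamma$ satisfying (C.2). Put $\alpha=\gamma/6$. Draw $i$ uniformly from $\{1,\dots,n\}$ and an independent uniform sign $\varepsilon$, and return

$$u=\alpha u_i,\qquad y=S(\alpha u_i)+\varepsilon v/2 .$$

Then $y\in Y\cap\Omega$, and the distribution is correctly specified with $\omega^*=0$.

Let $n_i$ be the number of observations with index $i$, and let $s_i$ be the sum of their signs. Then

$$\mathbb Es_i=0,\qquad \mathbb Es_i^2=1,\qquad \mathbb E|s_i|\ge\mathbb P(n_i=1)\ge1/3 .$$

With $E_i(\omega)=S(\alpha u_i+\omega)-S(\alpha u_i)$, we have

$$\hat R(\omega)-\hat R(0)=\frac1n\sum_{i=1}^n\big(n_i\|E_i(\omega)\|^2-s_i\langle v,E_i(\omega)\rangle\big). \tag{D.1}$$

Choose $\sigma$ with $\sigma_is_i=|s_i|$ for $i\le n$, and evaluate (D.1) at $\alpha\omega_\sigma$. There $\|E_i\|\le\alpha$, and the terms $s_i\langle v,S(\alpha u_i)\rangle$ have mean zero. Since $\hat\omega$ minimizes $\hat R$,

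$$\mathbb E\big[\hat R(\hat\omega)-\hat R(0)\big]\le\alpha^2-\alpha\gamma/3=-\gamma^2/36 .$$

On the other hand, $\mathcal E(\hat\omega)=\frac1n\sum_i\|E_i(\hat\omega)\|^2$. Dropping the nonnegative terms in (D.1) and applying the Cauchy–Schwarz inequality gives

$$\mathbb E\big[\hat R(\hat\omega)-\hat R(0)\big]\ge-\big(\mathbb E\,\mathcal E(\hat\omega)\big)^{1/2}.$$

Therefore $\mathbb E\,\mathcal E(\hat\omega)\ge\gamma^4/1296$, and (C.2) completes the proof. □
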